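# The Price of History-oblivious Layer-wise Sampling for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise sampling approximates the aggregation in a graph convolutional network (GCN) from a few node embeddings. The best sampling probabilities depend on the norms of these embeddings, which are unknown when the sample is drawn. History-oblivious methods make an assumption on the norms and fix the sample in advance. This paper determines what that costs. Under an arbitrary family of upper bounds on the norms, consider any adaptive sampler that reads $s$ embeddings for a batch of $b$ nodes. We match its worst-case mean squared error, within a factor $1+\eta$, by a history-oblivious importance sampler that reads $O(\eta^{-2}(s^{3/2}b^{1/4}+sb\log(2+s/b)))$ embeddings. The dependence on $s$ and $b$, including the logarithm, is optimal for $b=1$ and for $s^{\Omega(1)}\le b\le s$. For every batch size, $O(s^2\log 2s)$ embeddings match the error within a constant factor.

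## 1 Introduction

A GCN layer (Kipf & Welling, 2017) aggregates the embeddings of all neighbors of a batch. Layer-wise sampling computes only some of these embeddings and reweights them. The ideal probability of a node is proportional to the norm of its contribution, so it depends on the embedding that one hopes to avoid computing.

Chen et al. (2023) discuss this circular dependency and concentrate on *history-oblivious* methods, whose samples can be prepared before training. They show empirically that the assumption on embedding norms behind FastGCN and LADIES fails, and replace it with an assumption of equal norms. Two questions remain. How should one sample under general knowledge of the norms? And how much is lost against a sampler that inspects some embeddings before choosing the others?

We answer both questions in the worst-case sense. The knowledge may be any family of upper bounds on the norms, with no convexity or symmetry across nodes. We choose probabilities that fractionally cover every set of nodes able to make a large contribution, and we discard sampled terms that are too large. The table gives the number of embeddings that a history-oblivious method needs, for the least favorable family, to match an adaptive method that reads $s$ of them.

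| Batch size | History-oblivious sample size |
|---|---|
| $b=1$ | $\Theta(s^{3/2})$ |
| $s^{\Omega(1)}\le b\le s$ | $\Theta(s^{3/2}b^{1/4}+sb\log(2+s/b))$ |
| $b>s$ | between $\Omega(s^2)$ and $O(s^2\log 2s)$ |

None of these bounds depends on the size of the graph or the width of the network.

### 1.1 Background and Related Work

**Layer-wise sampling.** FastGCN (Chen et al., 2018a) and LADIES (Zou et al., 2019) take their probabilities from the graph, while AS-GCN (Huang et al., 2018) learns them. Balın & Çatalyürek (2023) use independent inclusions with the weights of Horvitz & Thompson (1952), as we do. For scalar outcomes in one known box, Aronow & Lopatto (2026) determine the minimax unbiased strategy. Our competitors may be adaptive, biased and nonlinear, and the box is only known to belong to a family.

**The power of adaption.** For deterministic algorithms and linear problems on convex symmetric classes, adaption improves the error by at most a factor of two (Gal & Micchelli, 1980). Novak (1996) asked about randomized algorithms, and Heinrich (2024a) found polynomial gaps. The closest work to ours is Heinrich (2024b). It treats scalar means on mixed-norm balls and obtains an error gap of order $s^{1/4}$, up to logarithms. The general upper bounds of Krieg et al. (2025) let the non-adaptive algorithm take arbitrary linear measurements, which a node sampler cannot do. We know of no earlier polynomial bound on the saving in sample size that holds for all families of norm bounds. Goldreich & Trevisan (2003) prove a quadratic bound of the same flavor for dense graph property testing.

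**Earlier ideas that we use.** Running an algorithm on the zero input is the classical deterministic argument. Turning its query probabilities into a fractional cover is familiar from certificate complexity (Aaronson, 2008). Lemma 5 is a van Trees inequality (Gill & Levit, 1995). Hiding one active block among many follows Heinrich (2024b). The estimator for large batches combines minimum-distance selection (Yatracos, 1985) with directional trimming (Lugosi & Mendelson, 2021).

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\lesssim$ for an inequality up to an absolute constant. Logarithms are natural.

### 2.1 Graph Convolutional Networks

On a graph with $n$ nodes, a layer applies an activation to $\mathbf{PHW}$. Here $\mathbf H$ holds the embeddings, $\mathbf W$ is the weight matrix, and $\mathbf P=\tilde{\mathbf D}^{-1/2}(\mathbf A+\mathbf I)\tilde{\mathbf D}^{-1/2}$, where $\tilde{\mathbf D}$ is the degree matrix of $\mathbf A+\mathbf I$. Let $\mathbf Q$ select the $b$ rows of the batch, and set
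$$\mathbf B=\mathbf{QP}\in\mathbb R_+^{b\times n},\qquad \mathbf C=\mathbf{HW}\in\mathbb R^{n\times d}.$$
Our upper bounds hold for every entrywise nonnegative $\mathbf B$.

### 2.2 Layer-wise Sampling

Let $\mathbf B^{[i]}$ be the $i$-th column of $\mathbf B$ and $\mathbf C_{[i]}$ the $i$-th row of $\mathbf C$. The target is
$$\mathbf{BC}=\sum_{i=1}^n\mathbf X_i,\qquad \mathbf X_i=\mathbf B^{[i]}\mathbf C_{[i]}^T.$$
We put $z_i=\|\mathbf C_{[i]}\|\,\mathbf B^{[i]}\in\mathbb R^b$, with coordinates $z_{ij}$. Then $\|\mathbf X_i\|_F=\|z_i\|$.

## 3 Problem Setup

**Norm priors.** A *prior* is any nonempty set $\mathcal K\subset\mathbb R_+^n$ of *envelopes*. A matrix $\mathbf C$ is *admissible* if some $x\in\mathcal K$ satisfies $\|\mathbf C_{[i]}\|\le x_i$ for all $i$. Shrinking or rotating individual rows preserves admissibility.

**Samplers.** A sampler knows $\mathbf B$ and $\mathcal K$. It reads distinct rows of $\mathbf C$ one at a time, using its own randomness and all earlier answers, and returns a matrix $\mathbf Y$. It has *budget* $s$ and *error* $\varepsilon>0$ if, on every admissible $\mathbf C$, it reads at most $s$ rows in expectation and
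$$\mathbb E\|\mathbf Y-\mathbf{BC}\|_F^2\le\varepsilon^2.$$
It is *history-oblivious* if the set of rows is drawn without access to $\mathbf C$. In either case the output may be any function of the rows read.

**Remark.** A sampler pays for every embedding that it inspects. Norm bounds available for free belong in $\mathcal K$. If stored embeddings serve as control variates, as in VR-GCN (Chen et al., 2018b), take $\mathbf C$ to be the change since they were stored.

## 4 Sampling Probabilities under a General Prior

### 4.1 Current Strategies and Their Limitation

For a single envelope $x$, the usual choice is $p_i\propto x_i\|\mathbf B^{[i]}\|$. LADIES corresponds to $x_i\propto\|\mathbf B^{[i]}\|$, and the flat probabilities of Chen et al. (2023) correspond to constant $x$.

One envelope cannot express that the large norms lie in a single, unknown community. Under such a prior, an adaptive sampler can locate the community and spend its budget there. A history-oblivious sampler has to prepare for every community.

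### 4.2 Proposed Sampling Probabilities

For $q\in\mathbb R_+^n$, call $q(I)=\sum_{i\in I}q_i$ the *mass* of a node set $I$.

**Definition 1.** The vector $q$ is a *$\delta$-cover* if
$$q(I)<1\quad\Longrightarrow\quad\Big\|\sum_{i\in I}\mathbf X_i\Big\|_F\le\delta\ \text{ for every admissible }\mathbf C.$$

We propose to sample in proportion to a cover of least total mass. Finding it is a linear program, with one constraint $q(I)\ge1$ for each set $I$ that can contribute more than $\delta$. For a single envelope, $q_i=x_i\|\mathbf B^{[i]}\|/\delta$ is a cover, so both existing rules come from feasible points of this program.

Every accurate sampler certifies that the program has a small value.

**Lemma 1.** *Let a sampler have budget $s$ and error $\varepsilon$, and let $p_i^0$ be the probability that it reads row $i$ when $\mathbf C=0$. For $\theta\in(0,1)$, the vector $p^0/\theta$ is an $\varepsilon/\sqrt{1-\theta}$-cover of total mass at most $s/\theta$.*

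## 5 Trimmed Importance Sampling

### 5.1 The Algorithm

> **Algorithm 1.** Input: a $\delta$-cover $q$ with $\delta>0$, and a factor $\lambda\ge2$. Put $\gamma=2\sqrt b\,\delta$.
>
> 1. In advance, include each node $i$ in $S$ independently, with probability $\pi_i=\min\{1,\lambda q_i\}$.
> 2. Read the rows in $S$. Discard node $i$ if $\pi_i<1$ and $\|z_i\|_1>\gamma q_i$.
> 3. Return $\mathbf Y=\sum_i\mathbf X_i/\pi_i$, summed over the remaining nodes of $S$.

The algorithm is history-oblivious, and its budget is at most $\lambda\sum_iq_i$.

### 5.2 Analysis of Bias

**Lemma 2.** *For every admissible $\mathbf C$, Algorithm 1 satisfies $\|\mathbb E\mathbf Y-\mathbf{BC}\|_F\le\delta$.*

**Remark.** Some bias is necessary. Take $b=d=1$, $\mathbf B=(1,\dots,1)$ and $\mathcal K=\{\varepsilon e_1,\dots,\varepsilon e_n\}$. Returning zero has error $\varepsilon$. An unbiased history-oblivious sampler with budget $m$ reads some row $i$ with probability at most $m/n$. The difference between its outputs on $\pm\varepsilon e_i$ has mean $2\varepsilon$ and vanishes when $i$ is unread. One of these inputs therefore has variance at least $\varepsilon^2(n/m-1)$, which is unbounded in $n$.

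### 5.3 Analysis of Variance

Define
$$\Lambda=\Lambda(s,b)=s^{1/2}b^{1/4}+b+b\log(1+s/b).$$

**Lemma 3.** *Suppose that some sampler has budget $s$ and error $\varepsilon$. Then, for every $\delta$-cover and every admissible $\mathbf C$, Algorithm 1 satisfies*
$$\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|_F^2\le8\delta(\delta+\varepsilon)\frac\Lambda\lambda+8\delta^2\frac{\Lambda^2}{\lambda^2}.$$

The three lemmas give the main result.

**Theorem 1.** *Let $\mathbf B$ be nonnegative, let $\mathcal K$ be any prior, and let $\eta\in(0,1]$. If some adaptive sampler has budget $s$ and error $\varepsilon$, then Algorithm 1, with suitable inputs, has mean squared error at most $(1+\eta)\varepsilon^2$ and budget at most*
$$150\,\eta^{-2}\,s\,\Lambda(s,b).$$

*Proof.* Put $\delta^2=(1+\eta/2)\varepsilon^2$. Since $(1-\eta/3)^{-1}\le1+\eta/2$, Lemma 1 with $\theta=\eta/3$ shows that a least $\delta$-cover has mass at most $3s/\eta$. Take $\lambda=50\Lambda/\eta$. By Lemma 3, the variance is at most $(22\eta/50+12\eta^2/2500)\varepsilon^2\le\eta\varepsilon^2/2$. By Lemma 2, the squared bias is at most $\delta^2$. ∎

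The adaptive sampler never has to be known or run. Only its existence is used.

More can be said in two special cases.

**Proposition 1.** *Let some sampler have budget $s$ and error $\varepsilon$.*

*(i) If it is history-oblivious, then Algorithm 1 attains error $2\varepsilon$ with budget $16bs$.*

*(ii) If $\mathcal K$ is convex, then some history-oblivious sampler with budget $6s$ has mean squared error at most $8\sqrt{b(s+b)}\,\varepsilon^2$.*

For $b=1$, part (i) shows that trimmed importance sampling is optimal among history-oblivious methods for every prior, up to constant factors in budget and error. Part (ii) bounds the gain of adaption in error by $3(s+1)^{1/4}$. Thus, allowing a constant factor in the budget, the exponent $1/4$ found by Heinrich (2024b) for mixed-norm balls is the largest possible over all convex priors.

Lemmas 1–3 and Proposition 1 are proved in Appendices A and B.

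## 6 Optimality and Large Batches

### 6.1 A Matching Lower Bound

For $1\le b\le s$, let $\chi=\min\{b,\ \log(2s)/\log(2b)\}^{1/2}$. This equals $1$ for $b=1$, is bounded when $b\ge s^\alpha$ for a fixed $\alpha>0$, and is always $O(\sqrt{\log 2s})$.

**Theorem 2.** *For every $A\ge1$ there is $c>0$ with the following property. For all integers $s\ge1/c$ and $1\le b\le s$, there are an undirected graph, a batch of $b$ nodes, a prior and an $\varepsilon>0$ such that, for every width $d$:*

- *a two-round adaptive sampler has budget $s$ and error $\varepsilon$;*
- *every history-oblivious sampler with error $A\varepsilon$ has budget at least $c\,s\Lambda(s,b)/\chi$.*

The proof is in Appendix C. In the experiments of Chen et al. (2023), the sample size is comparable to the batch size. In that regime Theorems 1 and 2 give the price $\Theta(s^2)$.

### 6.2 A Bound for Every Batch Size

Adding isolated batch nodes extends the lower bound $\Omega(s^2)$ to $b>s$. The bound of Theorem 1 keeps growing with $b$, but a different estimator stops this growth.

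**Theorem 3.** *There is an absolute constant $K$ such that the following holds for every real matrix $\mathbf B$ and every prior. If some adaptive sampler has budget $s\ge1$ and error $\varepsilon$, then some history-oblivious sampler has budget $8s^2\log(2s)$ and error $K\varepsilon$.*

The sample is drawn as in Algorithm 1. The estimator and the proof are in Appendix D.

## 7 Conclusion and Discussion

When prior knowledge consists of upper bounds on embedding norms, fixing the sample in advance has a polynomial price. Sampling from a fractional cover and trimming attains the optimal order of that price for $b=1$ and for $s^{\Omega(1)}\le b\le s$.

Two gaps remain: the factor $\chi$ for slowly growing batches, and one logarithm for $b>s$. The results concern the worst-case error of one aggregation, and do not address the convergence of training. They count embeddings rather than running time. The covering program can have exponentially many constraints, and the estimator of Theorem 3 searches an exponentially large set. Efficient versions for structured priors are a natural next step.

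## A Consequences of an Accurate Sampler

This appendix does not use nonnegativity of $\mathbf B$.

### A.1 Covers

*Proof of Lemma 1.* The zero matrix is admissible, so $\sum_ip_i^0\le s$. Suppose $\sum_{i\in I}p_i^0<\theta$. Let $\mathbf C_I$ be an admissible $\mathbf C$ with the rows outside $I$ set to zero.

Run the sampler on $0$, $\mathbf C_I$ and $-\mathbf C_I$ with the same randomness. With probability at least $1-\theta$, the first run reads no row of $I$. All three runs then return the same $\mathbf Y_0$, and
$$\|\mathbf Y_0-\mathbf{BC}_I\|_F^2+\|\mathbf Y_0+\mathbf{BC}_I\|_F^2\ge2\|\mathbf{BC}_I\|_F^2.$$
Hence $2\varepsilon^2\ge2(1-\theta)\|\mathbf{BC}_I\|_F^2$. ∎

Replacing row $i$ by $a_i\|\mathbf C_{[i]}\|e_1$ shows that every $\delta$-cover satisfies
$$\Big\|\sum_{i\in I}a_iz_i\Big\|\le\delta\qquad\text{whenever }q(I)<1\text{ and }|a_i|\le1.\tag{1}$$

**Lemma 4.** *Consider finitely many items, each of mass $q_i<1/2$.*

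*(a) If their total mass is $\mu$, they can be split into at most $2\mu+1$ groups of mass less than $1$.*

*(b) Suppose $f_i\ge0$, and $\sum_{i\in I}f_i\le F$ whenever $q(I)<1$. Then $\{i:f_i>2Fq_i\}$ has mass less than $1/2$.*

*Proof.* For (a), add items to a group until its mass reaches $1/2$, and then start a new group. If (b) failed, the same procedure would give a subset $I$ of that set with $1/2\le q(I)<1$. Then $\sum_{i\in I}f_i>F$, a contradiction. ∎

### A.2 An Information Inequality

**Lemma 5.** *Fix a sampler with error $\varepsilon$, an admissible $\mathbf C$, and an orthogonal projection $\Pi$ of rank $k$ on $\mathbb R^b$. Let $u_i$ lie in the range of $\Pi$, with $\|u_i\|\le1$ and $\langle u_i,z_i\rangle\ge0$. Suppose that $\mathbb E\sum_{i\text{ read}}\|u_i\|^2\le J$ on every admissible input. Then*
$$\sum_i\langle u_i,z_i\rangle\le\sqrt e\,\Big(\varepsilon+\big(\textstyle\sum_i\|z_i\|^2\big)^{1/2}\Big)\sqrt{k+J}.$$

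*Proof.* Let $g$ be standard Gaussian on the range of $\Pi$, and put $t_i=\langle u_i,g\rangle$. Given $g$, draw independent signs $\xi_i$ with means $\sin t_i$. Run the sampler on the rows $\xi_i\|\mathbf C_{[i]}\|e_1$, and let $\hat y$ be the first column of $\Pi\mathbf Y$. Set
$$\psi(g)=\sum_i\Pi z_i\sin t_i,\qquad F(g)=\mathbb E[\hat y\mid g].$$
Both are bounded smooth functions with bounded derivatives. Comparing $\hat y$ and $\psi$ with $\sum_i\xi_i\Pi z_i$ gives
$$(\mathbb E\|\hat y-\psi\|^2)^{1/2}\le\varepsilon+\big(\textstyle\sum_i\|z_i\|^2\big)^{1/2}.\tag{2}$$

For almost every $g$, the gradient of the log-likelihood of $\xi$ is $\sum_i\ell_iu_i$, where
$$\ell_i=\frac{\xi_i\cos t_i}{1+\xi_i\sin t_i},\qquad\mathbb E[\ell_i\mid g]=0,\qquad\mathbb E[\ell_i^2\mid g]=1.$$
Therefore $\operatorname{div}F=\mathbb E[\langle\hat y,\sum_i\ell_iu_i\rangle\mid g]$. The variable $\hat y\,\mathbf 1\{i\text{ unread}\}$ does not depend on $\xi_i$, so the unread terms vanish. This leaves
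$$\operatorname{div}F=\mathbb E[\langle\hat y,\zeta\rangle\mid g],\qquad\zeta=\sum_{i\text{ read}}\ell_iu_i.$$
Given $g$, the terms of $\zeta$ are martingale differences in the order of reading. Thus $\mathbb E[\zeta\mid g]=0$ and $\mathbb E\|\zeta\|^2\le J$, and so $\mathbb E\|\zeta-g\|^2\le k+J$.

Gaussian integration by parts gives
$$\mathbb E\operatorname{div}\psi=\mathbb E\operatorname{div}F+\mathbb E\langle g,\psi-F\rangle=\mathbb E\langle\hat y-\psi,\ \zeta-g\rangle.$$
The left side equals $\sum_i\langle u_i,z_i\rangle e^{-\|u_i\|^2/2}$, which is at least $e^{-1/2}\sum_i\langle u_i,z_i\rangle$. Apply Cauchy–Schwarz and (2) to the right side. ∎

**Lemma 6.** *Suppose some sampler has budget $s$ and error $\varepsilon$. For every admissible $\mathbf C$ there is a set $\mathcal E$ of at most $2s$ nodes such that, for every orthogonal projection $\Pi$,*
$$\sum_{i\notin\mathcal E}\|\Pi z_i\|\le4\varepsilon\sqrt{s+\operatorname{rank}\Pi}.$$

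*Proof.* Run the sampler on the rows $\xi_i\|\mathbf C_{[i]}\|e_1$ with independent uniform signs. Let $p_i$ be the probability that row $i$ is read. Given the run, the unread signs remain independent and uniform, so
$$\sum_i(1-p_i)\|z_i\|^2\le\varepsilon^2.\tag{3}$$
The set $\mathcal E=\{i:p_i>1/2\}$ has at most $2s$ elements, and $\sum_{i\notin\mathcal E}\|z_i\|^2\le2\varepsilon^2$.

Set the rows in $\mathcal E$ to zero. Apply Lemma 5 with $J=s$ and $u_i=\Pi z_i/\|\Pi z_i\|$, where $0/0=0$. Finally, $\sqrt e(1+\sqrt2)<4$. ∎

## B Theoretical Analysis of Algorithm 1

Fix an admissible $\mathbf C$ and define
$$D=\{i:\pi_i<1,\ \|z_i\|_1>\gamma q_i\},\qquad G=\{i:\pi_i<1,\ q_i>0,\ \|z_i\|_1\le\gamma q_i\}.$$
Nodes in $D\cup G$ have $q_i<1/\lambda\le1/2$. Every other node has $\pi_i=1$ or $z_i=0$. By independence,
$$\mathbf{BC}-\mathbb E\mathbf Y=\sum_{i\in D}\mathbf X_i,\qquad\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|_F^2=\sum_{i\in G}\frac{1-\pi_i}{\pi_i}\|z_i\|^2.\tag{4}$$
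In particular, the variance is at most $V/\lambda$, where $V=\sum_{i\in G}\|z_i\|^2/q_i$.

### B.1 Proof of Lemma 2

If $q(I)<1$, then nonnegativity and (1) give
$$\sum_{i\in I}\|z_i\|_1=\Big\|\sum_{i\in I}z_i\Big\|_1\le\sqrt b\,\delta=\gamma/2.$$
By Lemma 4(b), $q(D)<1/2$. Definition 1 and (4) now bound the bias by $\delta$. ∎

### B.2 Proof of Lemma 3

For $i\in G$, put $r_{ij}=z_{ij}/q_i\in[0,\gamma]$, so that $V=\sum_{i\in G}\sum_jq_ir_{ij}^2$. We split this sum at
$$\beta_0=\gamma\max\Big\{\frac1{\sqrt b},\frac b{s+b}\Big\}\in[2\delta,\gamma].$$

**Large entries.** Fix $\beta\in[2\delta,\gamma]$. Let $I_j=\{i\in G:r_{ij}>\beta\}$, $\mu_j=q(I_j)$ and $\mu(\beta)=\sum_j\mu_j$. Lemma 4(b), with $f_i=z_{ij}$ and $F=\delta$, gives $\mu_j<1/2$. By Lemma 4(a), we can split the batch indices $j$ into at most $2\mu(\beta)+1$ groups, each with $\sum_j\mu_j<1$.

For one such group, the union $I$ of its sets $I_j$ has mass less than $1$. For each $j$ in the group, nonnegativity shows that coordinate $j$ of $\sum_{i\in I}z_i$ is at least $\beta\mu_j$. By (1), the group satisfies $\beta^2\sum_j\mu_j^2\le\delta^2$. Summing over the groups and using Cauchy–Schwarz,
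$$\frac{\beta^2\mu(\beta)^2}b\le\delta^2\big(2\mu(\beta)+1\big).$$
With $a=\gamma/(2\beta)\ge1/2$, this reads $\mu^2\le a^2(2\mu+1)$. Hence $\mu(\beta)\le2a^2+a\le4a^2=\gamma^2/\beta^2$. Integrating,
$$\sum_{r_{ij}>\beta_0}q_ir_{ij}^2=\beta_0^2\mu(\beta_0)+\int_{\beta_0}^\gamma2\beta\mu(\beta)\,d\beta\le4b\delta^2\Big(1+2\log\frac\gamma{\beta_0}\Big).$$
This is at most $8\delta^2\Lambda$, because $\gamma/\beta_0\le1+s/b$.

**Small entries.** Let $z_i'$ keep the coordinates of $z_i$ with $r_{ij}\le\beta_0$, and put $w=\sqrt{\beta_0\gamma}$. Then
$$\|z_i'\|^2\le\|z_i'\|_\infty\|z_i'\|_1\le w^2q_i^2,$$
$$w\sqrt{s+b}=2\delta\max\{b^{1/4}\sqrt{s+b},\,b\}\le2\delta\Lambda.$$
Take $\mathcal E$ from Lemma 6, with $\Pi$ the identity. Outside $\mathcal E$,
$$\sum_{i\in G\setminus\mathcal E}\frac{\|z_i'\|^2}{q_i}\le w\sum_{i\notin\mathcal E}\|z_i\|\le8\varepsilon\delta\Lambda.$$
Inside $\mathcal E$, we use $q_i<1/\lambda$ to get
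$$\sum_{i\in G\cap\mathcal E}\frac{\|z_i'\|^2}{q_i}\le\frac{2sw^2}\lambda\le\frac{8\delta^2\Lambda^2}\lambda.$$
Adding the three bounds and dividing by $\lambda$ proves the lemma. ∎

### B.3 Proof of Proposition 1

In both parts take $q=2p^0$ and $\delta=\sqrt2\varepsilon$, as in Lemma 1. Then $\gamma^2=8b\varepsilon^2$.

(i) The sampler reads row $i$ with probability $q_i/2$ on every input. By (3), $\sum_{i\in G}\|z_i\|^2\le2\varepsilon^2$. Set the rows outside $G$ to zero. Apply Lemma 5 with $u_i=z_i/(\gamma q_i)$ on $G$ and $u_i=0$ elsewhere, so that $J=V/(2\gamma^2)$. We obtain
$$V/\gamma\le4\varepsilon\sqrt{b+V/(2\gamma^2)}.$$
Thus $V^2\le128b^2\varepsilon^4+8\varepsilon^2V$, which gives $V\le16b\varepsilon^2$. With $\lambda=8b$, the mean squared error is at most $4\varepsilon^2$ and the budget is at most $16bs$.

(ii) Consider $f(\nu,x)=\sum_i(1-\nu_i)x_i\|\mathbf B^{[i]}\|$, for $x\in\mathcal K$ and $\nu\in[0,1]^n$ with $\sum_i\nu_i\le2s$. Lemma 6 gives $\min_\nu f(\nu,x)\le4\varepsilon\sqrt{s+b}$ for each $x$. The function is affine in each argument, both domains are convex, and the domain of $\nu$ is compact. By the minimax theorem (Sion, 1958), one $\nu$ satisfies this bound for all $x\in\mathcal K$.

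Run Algorithm 1 with the enlarged probabilities $\pi_i=\min\{1,\max(2q_i,\nu_i)\}$. The budget is at most $6s$, and both (4) and Lemma 2 remain valid. Since $\|z_i\|/\pi_i\le\gamma/2$ on $G$, the mean squared error is at most
$$2\varepsilon^2+\frac\gamma2\cdot4\varepsilon\sqrt{s+b}\le8\sqrt{b(s+b)}\,\varepsilon^2.\qquad∎$$

## C Proof of Theorem 2

It suffices to construct examples with adaptive budget $2s$, for all $b\le3s$, and then replace $s$ by $\lfloor s/2\rfloor$. The positive constants $c_1,c_2,\dots$ depend only on $A$.

### C.1 Hiding One Block among Many

A *block* is a nonnegative matrix $\mathbf B_0$ with $n_0\ge s$ columns, together with a prior $\mathcal K_0$. Suppose that $n_0\sum_i\|z_i\|^2\le\sigma^2$ for all its admissible inputs. Then the usual estimate from $s$ uniform draws has mean squared error at most $\sigma^2/s$.

Let $r(\rho)$ be the supremum of $\|\sum_iz_i\|$ over admissible inputs with exactly $\rho n_0$ nonzero rows. By nonnegativity, it also bounds $\|\mathbf B_0\mathbf C\|_F$ on these inputs. Suppose that a positive integer $R\le s$ satisfies
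$$e^{-R\rho}r(\rho)^2\lesssim\sigma^2/s\qquad\text{for all }\rho.\tag{5}$$

Place $M=\lfloor s/R\rfloor$ copies of $\mathbf B_0$ side by side. The prior allows any envelope of $\mathcal K_0$ on one copy and requires zero on the others.

The adaptive sampler first draws $R$ uniform rows from each copy. If it sees a nonzero row, it estimates that copy from $s$ fresh draws. Otherwise it returns zero. By (5), it has budget $2s$ and error $\varepsilon=K_0\sigma/\sqrt s$, for an absolute constant $K_0\ge1$.

A history-oblivious sampler with budget $m$ spends at most $m'=m/M$ on some copy. Restricting its inputs to that copy gives a history-oblivious sampler for the block, with budget $m'$ and error $A\varepsilon$. We will bound $m'$ from below by Lemma 5, using $\sum_i\|z_i\|^2\le\sigma^2/n_0\le\varepsilon^2$.

Both blocks below are multiples of zero-one matrices with equal row sums. To realize them in a GCN, join batch node $j$ to node $i$ whenever entry $(j,i)$ is nonzero. The batch nodes have equal degrees, so each such column of $\mathbf{QP}$ is a positive multiple of the required column. Absorb these multiples into the envelopes. Give the batch nodes envelope zero, and pad the batch with isolated nodes if needed.

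### C.2 Overlapping Neighborhoods

Assume $b\le s^{2/3}$. Put $k=\lceil\sqrt b\rceil+1$ and $p=1/k$. The columns are $\xi/n_0$, where the empirical law of $\xi\in\{0,1\}^b$ is that of $b$ independent Bernoulli($p$) variables. This is possible when $k^b$ divides $n_0$. The only envelope is the all-ones vector, and we can take $\sigma^2=\sqrt b\ge pb$.

For $t\ge0$,
$$\log(1-p+pe^t)\le2pt+2t^2/\log k.$$
Indeed, the left side is at most $2pt$ for $t\le1$, at most $t$ for $t\ge\frac12\log k$, and at most $k^{-1/2}\le2/\log k$ in between. Hence every unit vector $v\ge0$ satisfies
$$\log\mathbb Ee^{t\langle v,\xi\rangle}\le2t+2t^2/\log k.$$
By Jensen's inequality, the mean of $\langle v,\xi\rangle$ over any fraction $\rho$ of the columns is at most $2+2t/\log k+\log(1/\rho)/t$. Optimizing over $t$ gives
$$r(\rho)\le\rho\min\Big\{\sqrt b,\ 2+2\sqrt{2\log(1/\rho)/\log k}\Big\}.$$
For $\rho\ge1/s$ this is $\lesssim\chi\rho$, because $k^3\ge2b$. For $\rho<1/s$ we have $r(\rho)^2\le b/s^2\le\sigma^2/s$. So (5) holds with $R=\lceil\chi s^{1/2}b^{-1/4}\rceil\le s$, and $M\gtrsim s^{1/2}b^{1/4}/\chi$.

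The variable $Z=\|\xi\|^2$ is binomial with mean at least $\sqrt b/3$, so $\mathbb EZ^2\le4(\mathbb EZ)^2$. For the input that attains the envelope, Hölder's inequality gives
$$\sum_i\|z_i\|=\mathbb E\sqrt Z\ge\frac{(\mathbb EZ)^{3/2}}{(\mathbb EZ^2)^{1/2}}\ge\frac\sigma4.$$
Lemma 5 with $u_i=z_i/\|z_i\|$ now yields $\sigma/4\le\sqrt e(A+1)\varepsilon\sqrt{b+m'}$. Thus $m'\ge c_1s-b\ge c_1s/2$ for large $s$, and
$$m\ge c_2\,s^{3/2}b^{1/4}/\chi.\tag{6}$$

### C.3 Heavy-tailed Norms

Let $1\le b'\le\min\{b,s\}$, to be fixed below. Each of $b'$ batch nodes has $N$ private neighbors, with columns $e_j/N$. Put $T=(s/b')^{1/4}$. On each neighborhood, an envelope is any permutation of
$$x_t=\min\{T,\sqrt{N/t}\},\qquad t=1,\dots,N.$$
For large $N$, the mean square $v=N^{-1}\sum_tx_t^2$ satisfies
$$\max\{1,\tfrac12+\log T\}\le v\le1+2\log T\le s/b'.$$
We can take $\sigma^2=b'^2v$.

If a fraction $\rho_j$ of neighborhood $j$ is nonzero, then coordinate $j$ of $\sum_iz_i$ is at most $2\sqrt{\rho_j}$. Hence $r(\rho)^2\le4b'\rho$. So (5) holds with $R=\lceil s/(b'v)\rceil\le s$, and $M\gtrsim b'v$.

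Let $p_i$ be the inclusion probabilities of the history-oblivious sampler on the block. Averaging over permutations gives an envelope $x$ with $\sum_ip_ix_i^2\le m'v$. Apply Lemma 5 to an input attaining this envelope, with $u_i=(x_i/T)e_j$ for each neighbor $i$ of $j$. This gives
$$b'v/T\le\sqrt e(A+1)\varepsilon\sqrt{b'+m'v/T^2}.$$
Since $\varepsilon^2=K_0^2b'^2v/s$, it follows that
$$m'\ge c_3s-b'T^2/v\ge c_3s-\sqrt{sb'},$$
where $c_3=1/(e(A+1)^2K_0^2)$. Choose $b'=\min\{b,\lfloor c_3^2s/4\rfloor\}$. Then $m'\ge c_3s/2$, and
$$m\ge c_4\,sb\,\big(1+\log(1+s/b)\big).\tag{7}$$

For $b\le s^{2/3}$, use whichever of (6) and (7) is larger. For $b>s^{2/3}$, we have $s^{1/2}b^{1/4}\le b$, so (7) suffices. ∎

## D Proof of Theorem 3

Rescale so that $\varepsilon=1$. Lemma 1 gives a $\delta$-cover $q$ with $\delta=\sqrt2$ and mass at most $2s$. Put $\lambda=4s\log(2s)$, and include nodes independently with probabilities $\pi_i=\min\{1,\lambda q_i\}$. The budget is at most $8s^2\log(2s)$.

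Nodes with $\pi_i=1$ are added exactly. We may therefore restrict to inputs supported on $U=\{i:\pi_i<1\}$, where $q_i<1/2$.

We first treat width one. An input is then a vector $c$, and in this appendix we write $z_i=c_i\mathbf B^{[i]}$. The change of signs affects neither (1) nor Lemma 6. The given sampler handles such inputs through the rows $c_ie_1$.

### D.1 The Possible Outputs Have a Small Net

Let $\mathcal Z$ be the set of vectors $\mathbf Bc$ with $c$ admissible and supported on $U$. By Lemma 4(a), each has norm at most $(4s+1)\delta\le8s$.

Suppose $\mathbf Bc^1,\dots,\mathbf Bc^N\in\mathcal Z$ have pairwise distances greater than $10$. Let $\bar c=N^{-1}\sum_k|c^k|$, with absolute values taken coordinatewise. Any vector $a$ with $|a|\le\bar c$ is the average over $k$ of the admissible vectors $(a_i|c_i^k|/\bar c_i)_i$. Hence $\|\mathbf Ba\|\le8s$.

Let $I_k=\{i:|c_i^k|>8s\bar c_i\}$. Each node lies in at most a fraction $1/(8s)$ of these sets, so the average of $q(I_k)$ is at most $1/4$. Thus at least $3N/4$ indices have $q(I_k)<1$.

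For each such $k$, set $c^k$ to zero on $I_k$, and round every other coordinate toward zero to a multiple of $\bar c_i/(8s)$. The result $\tilde c^k$ is admissible, and
$$\|\mathbf B(c^k-\tilde c^k)\|\le\delta+1<3.$$
Each coordinate of $\tilde c^k$ lies in a set of at most $128s^2+1$ values that does not depend on $k$.

On $\tilde c^k$, with probability at least $1/2$, the adaptive sampler reads at most $4s$ rows and errs by at most $2$. Fix its randomness so that this happens for at least $3N/8$ indices. Each of these runs returns a point within distance $5$ of $\mathbf Bc^k$, so the runs have distinct sequences of answers. Therefore
$$3N/8\le(128s^2+1)^{4s}.$$
A maximal separated set is thus a $10$-net $\mathcal N$ of $\mathcal Z$ with $\log|\mathcal N|\lesssim\lambda$. If it has one point, return that point. Otherwise, let $\mathcal V$ be the set of normalized differences of distinct points of $\mathcal N$.

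### D.2 Estimating All Directions in $\mathcal V$

Let $\phi$ clip a real number to $[-\tau,\tau]$, where $\tau=2\delta/\lambda$. For $v\in\mathbb R^b$, set
$$Y_v=\sum_{i\in S\cap U}\phi\big(\langle v,z_i\rangle/\pi_i\big).$$
We claim that $\Delta=\max_{v\in\mathcal V}|Y_v-\langle v,\mathbf Bc\rangle|$ satisfies $\mathbb E\Delta^2\lesssim1$.

**Bias.** For a unit vector $v$, only nodes with $|\langle v,z_i\rangle|>2\delta q_i$ cause bias. By (1) and Lemma 4(b), they have mass less than $1/2$. By (1) again, $|\mathbb EY_v-\langle v,\mathbf Bc\rangle|\le\delta$.

**Increments.** Take $\mathcal E$ from Lemma 6. Its nodes contribute at most $2s\tau\lesssim1$ to $|Y_v-\mathbb EY_v|$. Let $W_v$ be the centered contribution of the other nodes, and define the seminorm
$$h(v)=\sum_{i\notin\mathcal E}|\langle v,z_i\rangle|.$$
The increment $W_v-W_{v'}$ is a sum of independent centered terms bounded by $2\tau$. Since $\phi$ is $1$-Lipschitz, its variance is at most $2\tau h(v-v')$.

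Consider $m$ increments, each with $h(v-v')\le a$. Bernstein's inequality and a union bound show that their largest absolute value has $L^2$ norm
$$\lesssim\sqrt{a\log(2m)/\lambda}+\log(2m)/\lambda.\tag{8}$$

**Nets for $h$.** Let $v_1,\dots,v_k$ be orthonormal, and let $\Pi$ project onto their span. Minkowski's inequality and Lemma 6 give
$$\Big(\sum_{l=1}^kh(v_l)^2\Big)^{1/2}\le\sum_{i\notin\mathcal E}\|\Pi z_i\|\le4\sqrt{s+k}.\tag{9}$$
In particular, $h(v)\le6\sqrt s\,\|v\|$.

For $j\ge3$, choose a maximal orthonormal family whose members have $h>2^j$. By (9), it has at most $22s4^{-j}$ members. On its orthogonal complement, $h(v)\le2^j\|v\|$.

Let $\mathcal V_j$ be a smallest Euclidean $s^{-1/2}$-net of the unit ball of its span. Every unit vector $v$ then has a point $v^{(j)}\in\mathcal V_j$ with $h(v-v^{(j)})\le2^{j+1}$, and
$$\log|\mathcal V_j|\le22s4^{-j}\log(1+2\sqrt s)\lesssim\lambda4^{-j}.$$
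At the first $j_*\ge3$ with $2^{j_*}\ge6\sqrt s$, take $\mathcal V_{j_*}=\{0\}$.

**Chaining.** Since $W_0=0$, for $v\in\mathcal V$ we have
$$W_v=(W_v-W_{v^{(3)}})+\sum_{3\le j<j_*}(W_{v^{(j)}}-W_{v^{(j+1)}}).$$
For the first term, (8) applies with $a\le16$ and $\log(2m)\lesssim\lambda$, and gives $O(1)$. For level $j$, it applies with $a\lesssim2^j$ and $\log(2m)\lesssim\lambda4^{-j}$, where we use $4^j<36s$. This gives $O(2^{-j/2})$. Summing over $j$ proves the claim.

### D.3 The Estimator

Return a point $\hat y\in\mathcal N$ that minimizes $\max_{v\in\mathcal V}|Y_v-\langle v,\hat y\rangle|$, breaking ties in a fixed order.

Let $y^*\in\mathcal N$ be within distance $10$ of $\mathbf Bc$. Both $y^*$ and $\hat y$ have objective value at most $\Delta+10$. If they differ, testing in the direction of $\hat y-y^*$ gives $\|\hat y-y^*\|\le2(\Delta+10)$. Hence $\mathbb E\|\hat y-\mathbf Bc\|^2\lesssim1$.

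For general width we use the Gaussian rounding behind the little Grothendieck inequality. For $g\sim N(0,\mathbf I_d)$, define
$$c_i(g)=\|\mathbf C_{[i]}\|\operatorname{sign}\langle\mathbf C_{[i]},g\rangle.$$
The vector $c(g)$ is admissible, and $\mathbb E_g[c(g)g^T]=\sqrt{2/\pi}\,\mathbf C$. The sample does not depend on the input, so the rows read determine $\hat y(c(g))$ for every $g$. Return
$$\mathbf Y=\sqrt{\pi/2}\;\mathbb E_g\big[\hat y(c(g))\,g^T\big].$$
Bessel's inequality gives
$$\|\mathbf Y-\mathbf{BC}\|_F^2\le\frac\pi2\,\mathbb E_g\|\hat y(c(g))-\mathbf Bc(g)\|^2.$$
Taking the expectation over the sample completes the proof. ∎
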